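\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Secret Gains Does Average Consensus with Edge-based Perturbations Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edge-based consensus algorithm of Xiong and Li resists an eavesdropper who hears every message by keeping one number secret, the gain of its scrambling phase. We ask how much $k$ secret gains can hide when the perturbations are designed as well as possible. The graph is strongly connected and balanced, and the $N$ initial states are i.i.d.\ with a known density of bounded variation and finite fourth moment. With one gain, the least possible leakage about an agent, measured by mutual information, is $\frac14\log N+O(1)$. With two gains it is bounded independently of $N$ and of the graph. For groups of a fixed size $t\ge2$, the least leakage is infinite if $k<t$, equals $\frac12\log N+O(1)$ if $k=t$, and is bounded if $k>t$. The lower bounds hold even for centralized designs with additional keys, and a distributed algorithm attains them. A distributed design whose messages do not depend on the gains needs order $N$ gains for bounded leakage. For Gaussian states and $1\ll t\ll k\ll N$, the least leakage is asymptotic to $t^2/(4k)$.
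\end{abstract}

\section{Introduction}
An average consensus algorithm lets agents compute the mean of their initial states by talking to their neighbors. In its standard form \cite{Olfati} it also publishes those states. Differential privacy limits the disclosure at the price of an inexact limit \cite{Nozari}. Correlated noise keeps the limit exact, and the protection that it gives against curious participants has been quantified in \cite{Mo,Gupta,Fereydounian}. An eavesdropper who hears all links is harder to defeat. The usual remedies are encryption \cite{Ruan} and hidden parameters, such as the coupling weights in \cite{Wang}.

Xiong and Li \cite{XL} proposed a particularly economical remedy. Their agents perturb each outgoing edge separately during a scrambling phase, and the only parameter withheld from the eavesdropper is the common gain of that phase. They proved that, for generic perturbations, every real number is consistent with the eavesdropper's observations as the initial state of a given agent. Cheng \emph{et al.} \cite{Cheng} used one hidden factor in each of several rounds of push-sum, with a similar notion of privacy. Guarantees of this kind do not say how likely the consistent values are. They therefore give no guidance on how the perturbations should be drawn, or on whether a second gain is of any use.

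This paper answers both questions. Let the graph be strongly connected and balanced, and let the $N$ initial states be i.i.d.\ with a known density of bounded variation and finite fourth moment. Write $\Lambda_t^*(k)$ for the mutual information between the eavesdropper's observations and the most exposed group of $t$ agents, minimized over all scrambling phases with $k$ secret gains. For fixed $t$, Theorems \ref{thm_upper} and \ref{thm_lower} together give
\begin{equation}\label{main}
\Lambda_t^*(k)=
\begin{cases}
\infty, & k<t,\\
\frac14\log N+O(1), & k=t=1,\\
\frac12\log N+O(1), & k=t\ge2,\\
O(1), & k>t,
\end{cases}
\end{equation}
uniformly over graphs. Thus no choice of perturbations keeps the leakage about an agent bounded with one gain, whereas two gains suffice for a network of any size. The algorithm that attains \eqref{main} is distributed and shares no secret other than the gains. As its edge noise grows, its protection against curious coalitions also becomes optimal in mean square.

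The main feature of the algorithm is that each agent draws its perturbations as a function of the gains, in such a way that they look independent of the gains to anyone who does not know the initial states. Some such dependence is necessary: without it, a distributed design needs order $N$ gains (Theorem \ref{thm_blind}). For Gaussian states we also determine how the leakage of a group decays when the gains are numerous (Theorem \ref{thm_gauss}).

Information-theoretic studies of private summation measure randomness by its entropy; see \cite{Chou} for a recent account. That measure says nothing here, since one real gain already has infinite entropy. The obstruction is geometric, because the gains enter the dynamics linearly. Work on distortion-based secrecy shows that very short keys can force a large estimation error \cite{Schieler,Agarwal}, but it leaves the attacker a finite list that contains the exact data, so the mutual information is infinite for continuous data. The closest mathematical result is that of Elboim and Klartag \cite{EK}: for regular product measures on $\R^N$, every set of measure $1/2$ meets some line in length of order $N^{1/4}$, and this order is sharp. Our lower bounds for $k=t$ adapt their thin-shell argument, and our one-gain design uses their idea of a random displacement of size $N^{-1/4}$ per coordinate. Matching a cipher to the source statistics so that the key stays uncertain goes back to Shannon's ideal systems \cite{Shannon}, and the use of rotational symmetry in ciphers appears in \cite{Sloane}. The difficulty particular to consensus is that the agents must generate the perturbations locally and conserve the sum of the states, which is then revealed.

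Section II describes the model. Section III presents the algorithm and analyzes its privacy. Section IV proves the lower bounds, Section V treats Gaussian states and gives a numerical example, and Section VI concludes.

\section{Problem Formulation}
The agents are the nodes of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=N\ge3$ and diameter $\Delta$. Agent $i$ receives from the agents in $\mathcal N_i^{in}$ and sends to those in $\mathcal N_i^{out}$. We write $x_i=x_i[0]$ and $\x=(x_1,\dots,x_N)^\top$. Logarithms are natural, $h$ denotes differential entropy, and arithmetic is exact, as in \cite{XL}. The following two assumptions are in force throughout.

\begin{assumption}
Every agent can reach every other agent in $\mathcal G$, and $|\mathcal N_i^{in}|=|\mathcal N_i^{out}|$ for all $i$.
\end{assumption}

\begin{assumption}\label{as_prior}
The $x_i$ are i.i.d.\ with a publicly known density $f$ of finite total variation $\mathrm{TV}(f)$. They are normalized to have mean $0$ and variance $1$, and $\kappa=\mathrm{Var}(x_1^2)<\infty$.
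\end{assumption}

Assumption \ref{as_prior} covers, after normalization, the Gaussian, uniform and exponential laws and their finite mixtures. It implies that $h(f)$ is finite.

The scrambling phase has $K$ rounds. In round $n$, agent $i$ sends $y_i^{(j)}[n]=x_i[n]+p_i^{(j)}[n]$ to each $j\in\mathcal N_i^{out}$. The perturbations $p_i^{(j)}[n]$ are free, so we specify the messages directly. On a balanced graph, the scrambling rule of \cite{XL} with gain $g[n]$ can be rewritten as
\begin{equation}\label{rule}
\begin{aligned}
x_i[n+1]&=x_i[n]+g[n]z_i[n],\\
z_i[n]&=\sum_{j\in\mathcal N_i^{in}}y_j^{(i)}[n]-\sum_{j\in\mathcal N_i^{out}}y_i^{(j)}[n].
\end{aligned}
\end{equation}
We call $z_i[n]$ the net inflow of agent $i$. A public schedule sets each $g[n]$ equal either to a public constant, possibly zero, or to one of $k$ \emph{secret gains} $\eps=(\epsilon_1,\dots,\epsilon_k)$. The vector $\eps$ is random, independent of $\x$, and known to all agents.

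For $n\ge K$ the agents use the normal rule, which is \eqref{rule} with $y_i^{(j)}[n]=x_i[n]$ and a public gain in $(0,1/\max_i|\mathcal N_i^{in}|)$. Under this rule all states converge to the mean of $\x[K]$ \cite{Olfati}.

\begin{definition}
A \emph{design} consists of $K$, the schedule, the law of $\eps$, and the conditional law of the list $Y$ of all scrambling messages given $(\x,\eps)$. It is \emph{distributed} if each message is a function of $\eps$, the sender's initial state, the sender's independent private randomness, and the messages that the sender received earlier. A distributed design is \emph{gain-blind} if these functions do not involve $\eps$.
\end{definition}

A general design may be centralized and may use any amount of further shared randomness. The discrete-time algorithm of \cite{XL}, with perturbations drawn independently by the agents and without reference to the gain, is a gain-blind design with $K=k=1$.

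The external eavesdropper knows the design and hears all messages. Since $\x[K]$ is sent in the clear and determines all later messages, its information is $\Theta=(Y,\x[K])$.

\begin{definition}
For $1\le t<N$, the \emph{leakage} of a design is
\begin{equation}
\Lambda_t=\max_{S\subset\mathcal V,\ |S|=t} I(\x_S;\Theta),\qquad \x_S=(x_i)_{i\in S}.
\end{equation}
Its infimum over all designs with $k$ secret gains is $\Lambda_t^*(k)$.
\end{definition}

The case $t=1$ concerns one agent, as in \cite{XL}. By the chain rule, $\Lambda_t$ also bounds what is learned about one agent by an eavesdropper who knows the initial states of a fixed set of $t-1$ others. Our aim is to determine $\Lambda_t^*(k)$.

\section{Privacy Preserving Updating Rule and Privacy Analysis}
Fix a root agent $o$, a spanning tree directed towards $o$, and a spanning tree directed away from $o$, both of depth at most $\Delta$. A \emph{mask round} is a round in which every edge carries a fresh independent $\mathrm N(0,\sigma^2)$ message. Messages that are not specified below are zero.

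The algorithm uses a routine $\textsc{Collect}(\mathbf v;g)$, in which agent $i$ has an input $v_i$ and all rounds have gain $g$. The routine starts with a mask round. Then the agents $i\ne o$ act level by level in the first tree, deepest level first. Each sends its parent $v_i$ plus its accumulated net inflow in this call. Consequently, the total net inflow is $-v_i$ at every $i\neq o$ and $\sum_{i\ne o}v_i$ at $o$. If $g=0$, the root learns $\sum_iv_i$ and no state changes. If $\sum_iv_i=0$, the state vector changes by $-g\mathbf v$.

A \emph{sampling rule} is a conditional law, the same for all agents, of a pair $(r_i,b_i)\in(0,\infty)\times\R^k$ given $(x_i,\eps)$. It is chosen in Section III-B.

\begin{algorithm}[htb]
\caption{Average Consensus with $k$ Secret Gains.}
\label{alg}
\begin{algorithmic}[1]
\STATE Each agent $i$ draws $(r_i,b_i)$ by the sampling rule.
\STATE By $k+1$ calls of \textsc{Collect} with gain $0$, the root obtains $R=\sum_ir_i^2$ and $B=\sum_ib_i$. It broadcasts them along the second tree, again with gain $0$.
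\STATE Agent $i$ sets $c_i=b_i-r_i^2B/R$. For $l=1,\dots,k$, the agents run $\textsc{Collect}((c_{il})_{i\in\mathcal V};\epsilon_l)$.
\STATE The agents run one mask round with gain $1$.
\STATE The agents switch to the normal rule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_exact}
For every sampling rule, Algorithm \ref{alg} is a distributed design with $K=O(k\Delta)$, and all states converge to the exact average. The states after Step 3 are
\begin{equation}\label{xprime}
x_i'=x_i-\ip{c_i}{\eps}.
\end{equation}
Moreover, $\Theta$ is a function of $(r_i,b_i,x_i')_{i\in\mathcal V}$ and the masks.
\end{theorem}

\begin{IEEEproof}
Each call of \textsc{Collect} and each broadcast of a number takes at most $\Delta+1$ rounds and uses only local information. Rule \eqref{rule} conserves the sum of the states, so the limit is exact. Since $\sum_ic_i=0$, Step 3 gives \eqref{xprime}. The scrambling messages are functions of the $(r_i,b_i)$ and the masks, and $\x[K]$ is $\x'$ plus the net inflow of Step 4.
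\end{IEEEproof}

\subsection{Privacy Against Internal Honest-but-curious Agents}
Curious agents know the gains, so protection against them must come from the masks. Let $\mathcal M$ be a nonempty coalition. Its information $\Phi$ consists of $\eps$, its members' states and private randomness, and all messages that they send or receive. For $i\notin\mathcal M$, let $\mathcal C$ be the connected component of $i$ after $\mathcal M$ is deleted and edge directions are ignored.

\begin{theorem}\label{thm_internal}
Every design satisfies
\begin{equation}\label{internal}
\E\,(x_i-\E[x_i|\Phi])^2\le 1-1/|\mathcal C|.
\end{equation}
For Algorithm \ref{alg} with any fixed graph, law of $\eps$ and sampling rule, the left side tends to $1-1/|\mathcal C|$ as $\sigma\to\infty$.
\end{theorem}

\begin{IEEEproof}
The coalition sees every message that enters or leaves $\mathcal C$, so it knows every change of $\sum_{j\in\mathcal C}x_j[n]$. It also knows the common limit of the states. Hence it knows the initial mean $\bar x_{\mathcal C}$ over $\mathcal C$, and the left side of \eqref{internal} equals
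\begin{equation}\label{internal2}
1-1/|\mathcal C|-\E\,\big(\E[x_i-\bar x_{\mathcal C}|\Phi]\big)^2 .
\end{equation}

For Algorithm \ref{alg}, let $H=(\eps,(x_l,r_l,b_l)_{l\in\mathcal V})$, and let $H'$ be obtained by exchanging the triples of $i$ and another agent $j\in\mathcal C$. Then $H'$ has the same law as $H$ and the same $R$ and $B$. The exchange alters each input vector of \textsc{Collect}, and also $\x'$, by opposite amounts at $i$ and $j$. Each alteration can be cancelled by shifting the masks of the corresponding mask round along an undirected path from $i$ to $j$ in $\mathcal C$, with signs determined by the edge directions. All other messages, and hence $\Phi$, are then unchanged.

These shifts depend only on $H$. Therefore the total variation distance $\tau_\sigma(H)$ between the conditional laws of $\Phi$ at $H$ and at $H'$ tends to zero as $\sigma\to\infty$. For every function $\phi$ with $|\phi|\le1$,
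\[
\big|\E[(x_i-x_j)\phi(\Phi)]\big|\le2\,\E[\,|x_i|\,\tau_\sigma(H)],
\]
and the right side tends to zero by dominated convergence. Thus $\E[x_i-x_j|\Phi]\to0$ in $L^1$, and also in $L^2$, since it is bounded in $L^4$. Averaging over $j\in\mathcal C$ shows that the last term of \eqref{internal2} tends to zero.
\end{IEEEproof}

\begin{remark}
The shifting of masks is the argument of \cite{Gupta,XL}, and $|\mathcal C|=1$ is the disclosure condition of \cite{XL}. Theorem \ref{thm_internal} shows that our extra traffic does not weaken this protection in mean square.
\end{remark}

\subsection{Privacy Against External Eavesdroppers}
If $u$ is uniform on a unit sphere, then $\ip u\nu$ has the same law for all unit vectors $\nu$. We will write each initial state as a shifted and scaled copy of $\xi+\ip u\nu$, where $\nu$ is determined by the gains and $\xi$ is independent noise. The first lemma makes this possible for every $f$.

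\begin{lemma}\label{lem_mix}
Let $W$ be a random variable with $|W|\le2$, mean zero and positive variance. There is a pair $(m,r)$, independent of $W$ and with $r>0$, such that $m+rW$ has density $f$ and
\begin{equation}\label{rmoments}
\E r^2<\infty,\qquad \E\log(1+1/r)<\infty .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take the lower semicontinuous version of $f$, and choose $(X,\lambda)$ uniformly under its graph. Let $\ell$ be the length of the component of $\{f>\lambda\}$ that contains $X$. Given $\lambda$ and this component, $X$ is uniform on it. So $f$ is a mixture of uniform densities. Moreover, $\E[1/\ell]$ is the integral over $\lambda$ of the number of components, which equals $\mathrm{TV}(f)/2$ by the coarea formula.

Next let $\phi(s)=\mathbb P(s-W/12\in[\frac16,\frac56])$. This is $\frac23$ times the density of $m+W/12$ with $m$ uniform on $[\frac16,\frac56]$. It satisfies $0\le\phi\le1_{[0,1]}$ and $\mathrm{TV}(\phi)\le2$. Hence $1_{[0,1]}-\phi$ is nonnegative, with mass $\frac13$ and total variation at most $4$. Rescale this splitting to each interval of the mixture. We obtain
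\[
f=\tfrac23f_0^\sharp+\tfrac13f_1,
\]
where $f_0^\sharp$ is the density of some $m+rW$ with $\E[1/r]=12\,\E[1/\ell]=6\,\mathrm{TV}(f)$, and $f_1$ is a density with $\mathrm{TV}(f_1)\le3\,\E[4/\ell]=6\,\mathrm{TV}(f)$.

Apply the same step to $f_1$ and continue. This gives $f=\sum_{j\ge0}\frac23 3^{-j}f_j^\sharp$, with $\E[1/r]\le6^{j+1}\mathrm{TV}(f)$ in the $j$th term. For the resulting mixture, Jensen's inequality yields
\[
\E\log(1+1/r)\le\sum_{j\ge0}\tfrac23 3^{-j}\log\big(1+6^{j+1}\mathrm{TV}(f)\big)<\infty .
\]
Finally, $1=\E(m+rW)^2=\E m^2+\E r^2\,\E W^2$.
\end{IEEEproof}

Let $\psi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\psi(s)=0$ otherwise. The noise $\xi$ will have density $\psi^2$. The next lemma is an instance of the method of \cite[Theorem 1]{Aras}.

\begin{lemma}\label{lem_info}
Let $\theta$ be uniform on a box in $\R^t$ with side lengths $\ell_1,\dots,\ell_t$. Let $\zeta_i=\xi_i+s_i(\theta)$ for $1\le i\le N$, where the $s_i$ are $C^1$ and the $\xi_i$ are i.i.d.\ with density $\psi^2$, independent of $\theta$. Then
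\[
I(\theta;\zeta)\le\frac12\sum_{j=1}^t\ell_j^2\,\E\sum_{i=1}^N(\partial_js_i(\theta))^2 .
\]
\end{lemma}

\begin{IEEEproof}
The logarithmic Sobolev inequality for an interval and its tensorization \cite[Chapter 5]{BGL} state that every Lipschitz function $G$ on the box satisfies
\[
\E\Big[G(\theta)^2\log\frac{G(\theta)^2}{\E G(\theta)^2}\Big]\le\frac2{\pi^2}\sum_j\ell_j^2\,\E(\partial_jG(\theta))^2 .
\]
Apply this to $G(\theta)=\prod_i\psi(w_i-s_i(\theta))$ and integrate over $w\in\R^N$. The left side becomes $I(\theta;\zeta)$. Since $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/4$, we have $\int(\partial_jG)^2dw=\frac{\pi^2}4\sum_i(\partial_js_i)^2$.
\end{IEEEproof}

We now specify the gains. Put $\beta=1/(2\sqrt t)$ and $\rho(v)=\sqrt{1-|v|^2}$. In each of the following cases, $\theta$ is uniform on a box $\mathcal B\subset\R^t$, and we define an integer $d$, the gains $\eps(\theta)$, and a scalar $\delta(\theta)$.

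\emph{Case (a):} $k=t+1$. Let $d=k$, $\mathcal B=[0,\beta]^t$, $\eps=(\theta,\rho(\theta))$ and $\delta=0$.

\emph{Case (b):} $k=t=1$. Let $d=2$, $\mathcal B=[0,\beta N^{-1/4}]$, $\eps=\theta$ and $\delta=\rho(\theta)$.

\emph{Case (c):} $k=t\ge2$. Let $d=k$ and $\mathcal B=[0,\beta]^{t-1}\times[0,N^{-1/2}]$. With $\theta=(\theta',\theta_t)$, let $\eps=(\theta',\rho(\theta')+\theta_t)$ and $\delta=-\theta_t$.

Regard $\eps$ as a vector in $\R^d$, appending a zero in Case (b), and let $\nu$ be obtained by adding $\delta$ to its last coordinate. In all three cases $\nu$ is a unit vector and $\theta\mapsto\eps$ is injective. Since $|\nabla\rho(v)|\le1/\sqrt3$ for $|v|\le\frac12$, the $k\times t$ Jacobian $\mathbf J(\theta)=\partial\eps/\partial\theta$ has all its singular values in $[\frac13,2]$.

Next we specify the sampling rule. Let $u$ be uniform on the unit sphere of $\R^d$, and let $\xi$ be independent of $u$ with density $\psi^2$. Let $(m,r)$ be independent of both, with the law given by Lemma \ref{lem_mix} for $W=\xi+\ip u\nu$. The law of $W$ does not depend on $\nu$. Agent $i$ draws $(m_i,r_i,u_i,\xi_i)$ from the conditional law of $(m,r,u,\xi)$ given
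\begin{equation}\label{sampling}
m+r(\xi+\ip u\nu)=x_i .
\end{equation}
It sets $b_i=r_i\bar u_i$, where $\bar u_i$ consists of the first $k$ coordinates of $u_i$.

The left side of \eqref{sampling} has density $f$ for every $\nu$. Hence, when we do not condition on $\x$, the quadruples $(m_i,r_i,u_i,\xi_i)$ are i.i.d.\ copies of $(m,r,u,\xi)$ and are \emph{independent of} $\theta$. From now on, $C$ denotes constants that depend only on $f$ and $t$.

\begin{lemma}\label{lem_det}
Let $|S|=t<N$, and let $\mathbf C_S$ be the $t\times k$ matrix with rows $c_i^\top$, $i\in S$. In each of the three cases,
\[
\E\log|\det(\mathbf C_S\mathbf J(\theta))|\ge-C .
\]
\end{lemma}

\begin{IEEEproof}
Let $R'=\sum_{j\notin S}r_j^2$ and $B'=\sum_{j\notin S}b_j$. Let $\tilde{\mathbf C}$ have the rows $(b_i-r_i^2B'/R')^\top$, $i\in S$. These rows sum to $(B-RB'/R')^\top$. Hence $\mathbf C_S=(\mathbf I-w\mathbf 1^\top)\tilde{\mathbf C}$ with $w=(r_i^2/R)_{i\in S}$, and
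\[
\det(\mathbf C_S\mathbf J)=(R'/R)\det(\tilde{\mathbf C}\mathbf J).
\]
For any fixed $j\notin S$,
\[
\log(R/R')\le\log\Big(1+\sum_{i\in S}r_i^2\Big)+\log(1+r_j^{-2}),
\]
and the right side has expectation at most $C$ by \eqref{rmoments}.

Condition on $\theta$, all the $r_j$, and the $u_j$ with $j\notin S$, and reveal the rows of $\tilde{\mathbf C}\mathbf J$ one at a time. The absolute determinant is the product of the distances of the rows from the spans of their predecessors. For row $i$, choose a unit vector $v\in\R^t$ orthogonal to its predecessors. Its distance is at least
\[
r_i\,\big|\ip{\bar u_i-r_iB'/R'}{\mathbf Jv}\big|\ge\tfrac13r_i\,|U-a|,
\]
where $a$ is fixed by the conditioning and $U$ is distributed as one coordinate of $u$. As $d\ge2$, the density of $U$ lies in $L^{3/2}(\R)$. The function $\max\{0,-\log|s|\}$ lies in $L^3(\R)$. By H\"older's inequality, the negative part of $\log|U-a|$ has expectation at most $C$, uniformly in $a$. Together with \eqref{rmoments}, this proves the lemma.
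\end{IEEEproof}

\begin{theorem}\label{thm_upper}
Let $1\le t<N$. With the gains and the sampling rule above, and for every $\sigma\ge0$, Algorithm \ref{alg} satisfies
\[
\Lambda_t\le
\begin{cases}
C, & k=t+1,\\
\frac14\log N+C, & k=t=1,\\
\frac12\log N+C, & k=t\ge2.
\end{cases}
\]
The first bound extends to $k>t+1$ by leaving gains unused.
\end{theorem}

\begin{IEEEproof}
Let $A=(m_i,r_i,u_i)_{i\in\mathcal V}$, $\zeta_i=(x_i'-m_i)/r_i$ and $V=(A,\zeta)$. The masks are independent of $(\x,V)$, so Theorem \ref{thm_exact} gives $I(\x_S;\Theta)\le I(\x_S;V)$.

Step 1: $V$ reveals a bounded amount of information about $\theta$. By \eqref{xprime} and \eqref{sampling}, $\zeta_i=\xi_i+s_i(\theta)$ with
\[
s_i(\theta)=u_{id}\,\delta(\theta)+\frac{r_i}R\ip B{\eps(\theta)} .
\]
It follows that
\[
\sum_i(\partial_js_i)^2\le2N(\partial_j\delta)^2+\frac{2|B|^2}R|\partial_j\eps|^2 .
\]
Given the $r_i$, the $b_i$ are independent and centered with $|b_i|\le r_i$. Thus $\E[|B|^2/R]\le1$. Since $A$, $\theta$ and $(\xi_i)_i$ are independent, we may apply Lemma \ref{lem_info} conditionally on $A$ to get
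\begin{equation}\label{six}
I(\theta;V)\le\sum_j\ell_j^2\big(N\,\E(\partial_j\delta)^2+4\big)\le6 .
\end{equation}
For the last inequality, note that $\sum_j\ell_j^2\le\frac54$. The terms involving $\delta$ vanish in Case (a). They sum to at most $\frac14$ in Case (b), where $|\delta'|\le N^{-1/4}$, and to $1$ in Case (c).

Step 2: uncertainty about $\theta$ carries over to $\x_S$. Given $V$, we have $\x_S=\x_S'+\mathbf C_S\eps(\theta)$, where $\x_S'$ and $\mathbf C_S$ are fixed. By Lemma \ref{lem_det}, the Jacobian of this map of $\theta$ is almost surely nonsingular, so $\mathbf C_S$ has rank $t$. The map is therefore injective in Cases (b) and (c). It is at most two-to-one in Case (a), because a line meets a sphere in at most two points. The change of variables formula for entropy gives
\[
\begin{aligned}
h(\x_S|V)&\ge h(\theta|V)+\E\log|\det(\mathbf C_S\mathbf J(\theta))|-\log2\\
&\ge\log\mathrm{vol}(\mathcal B)-C,
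\end{aligned}
\]
by \eqref{six} and Lemma \ref{lem_det}. Now $I(\x_S;V)=t\,h(f)-h(\x_S|V)$, and $\mathrm{vol}(\mathcal B)$ equals $\beta^t$, $\beta N^{-1/4}$ and $\beta^{t-1}N^{-1/2}$ in the three cases.
\end{IEEEproof}

\begin{remark}
The term $r_i^2B/R$ in Step 3 of Algorithm \ref{alg} reconciles secrecy with conservation of the sum. The amount $\ip B\eps$ removed from the states has to be put back, and $|B|$ is of order $\sqrt N$. Giving it all to one agent would expose a component of $\eps$ to accuracy $N^{-1/2}$. Spreading it in proportion to $r_i^2$ hides it in the noises $r_i\xi_i$ at a bounded cost.
\end{remark}

\section{Lower Bounds on the Leakage}
The bounds of this section rest on the following observation. For $k=1$, it says that the one-parameter family of indistinguishable initial states found in \cite{XL} is all the ambiguity there is.

\begin{lemma}\label{lem_plane}
In every design, $\x=\x^\circ+\mathbf Z\eps$, where $\x^\circ\in\R^N$ is a function of $\Theta$ and $\mathbf Z\in\R^{N\times k}$ is a function of $Y$.
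\end{lemma}

\begin{IEEEproof}
By \eqref{rule}, $\x=\x[K]-\sum_{n<K}g[n]\mathbf z[n]$, and each $\mathbf z[n]$ is a function of $Y$. Group the rounds by their gains.
\end{IEEEproof}

\subsection{Arbitrary Designs}
\begin{theorem}\label{thm_lower}
Let $1\le t<N$. Every design with $k$ secret gains has the following properties.

i) If $k<t$, then $\Lambda_t=\infty$.

ii) If $k=1$, the eavesdropper can compute two vectors $\hat\x^+$ and $\hat\x^-$ such that $\E\min_\pm|\x-\hat\x^\pm|^2\le\sqrt{\kappa N}$. Moreover,
\begin{equation}\label{quarter}
\Lambda_1\ge\tfrac14\log(N/\kappa)+h(f)-\tfrac12\log(8\pi e).
\end{equation}

iii) If $k=t\ge2$, then $\Lambda_t\ge\frac12\log N-C$.
\end{theorem}

\begin{IEEEproof}
Let $\mathbf U\in\R^{N\times k}$ be a function of $\mathbf Z$ whose columns are orthonormal and span a space containing the range of $\mathbf Z$. By Lemma \ref{lem_plane},
\[
\x=\mathbf q+\mathbf Uw,\qquad|\x|^2=|\mathbf q|^2+|w|^2,
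\]
where $w=\mathbf U^\top\x$, and $\mathbf q=(\mathbf I-\mathbf U\mathbf U^\top)\x^\circ$ is a function of $\Theta$. Let $\mathbf U_S$ consist of the rows of $\mathbf U$ indexed by $S$.

i) If $\mathbf U_S$ has rank less than $t$ with positive probability, then with positive probability $\x_S$ lies in a Lebesgue null set determined by $\Theta$. Since $\x_S$ has a density, $I(\x_S;\Theta)=\infty$. This applies whenever $k<t$.

ii) Put $\tau=\sqrt{\max\{0,N-|\mathbf q|^2\}}$ and $\hat\x^\pm=\mathbf q\pm\tau\mathbf U$. Then
\[
\min_\pm|\x-\hat\x^\pm|^2=(|w|-\tau)^2\le|w^2-\tau^2|\le\big||\x|^2-N\big|,
\]
and the right side has expectation at most $\sqrt{\kappa N}$. Let $s$ be the sign of the closer candidate, and put $D_i=\E(x_i-\hat x_i^s)^2$. The Gaussian maximum entropy bound gives
\[
\begin{aligned}
I(x_i;\Theta)&\ge I(x_i;\Theta,s)-\log2\\
&\ge h(f)-\tfrac12\log(2\pi eD_i)-\log2 .
\end{aligned}
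\]
The mean of the $D_i$ is at most $\sqrt{\kappa/N}$, so averaging over $i$ and using Jensen's inequality proves \eqref{quarter}.

iii) By the argument in i), we may assume that every $\mathbf U_S$ is almost surely invertible. Then $w=\mathbf U_S^{-1}(\x_S-\mathbf q_S)$ is a function of $(\x_S,\Theta)$. Let $\omega_t$ be the area of the unit sphere of $\R^t$, let $\phi$ be the density of $\mathrm N(N,\kappa N)$, and define
\[
Q(\x_S|\Theta)=\frac{2\,|w|^{2-t}\,\phi(|\mathbf q|^2+|w|^2)}{\omega_t\,|\det\mathbf U_S|}.
\]
In polar coordinates for $w$, the integral of $Q$ over $\x_S$ is $\int_0^\infty2s\,\phi(|\mathbf q|^2+s^2)\,ds\le1$. Gibbs' inequality therefore gives $I(\x_S;\Theta)\ge t\,h(f)+\E\log Q(\x_S|\Theta)$. We have $\E\log\phi(|\x|^2)=-\frac12\log(2\pi e\kappa N)$ and $\E\log|w|\le\frac12\log N$. As $t\ge2$, it follows that
\[
I(\x_S;\Theta)\ge-\E\log|\det\mathbf U_S|-\frac{t-1}2\log N-C .
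\]
The Cauchy--Binet formula gives $\sum_{|S|=t}(\det\mathbf U_S)^2=1$. By Jensen's inequality, the average of $-\log|\det\mathbf U_S|$ over $S$ is at least $\frac12\log\binom Nt\ge\frac t2\log(N/t)$. Averaging over $S$ proves iii).
\end{IEEEproof}

Theorems \ref{thm_upper} and \ref{thm_lower} establish \eqref{main}.

\begin{remark}
Theorem \ref{thm_lower} is consistent with \cite{XL}, where privacy means that the initial state is not uniquely determined. It shows that the plausible part of the eavesdropper's line is concentrated near two points. These points may be far apart, as in the mirroring scheme of \cite{Agarwal}, but one further bit of information selects the right one.
\end{remark}

\begin{remark}
The value $\frac14\log N+O(1)$ is also the optimum for the continuous-time algorithm of \cite{XL}, provided that its perturbation signals may depend on the gain, the agent's state and the received messages. Integrating its dynamics gives Lemma \ref{lem_plane} with $k=1$, and hence \eqref{quarter}. Conversely, take Case (b) of Algorithm \ref{alg} and omit Step 4, which Theorem \ref{thm_upper} does not need. Replace each round of gain $0$ by two rounds of gain $\epsilon_1$ with opposite messages. Then divide the scrambling interval into one slot per round, and send each message as a continuous pulse with that integral.
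\end{remark}

\subsection{Gain-blind Designs}
\begin{theorem}\label{thm_blind}
For every gain-blind design with $k\ge1$ secret gains, the eavesdropper can compute a single estimate $\hat\x$ with
\begin{equation}\label{blind_err}
\frac1N\sum_i\E|x_i-\hat x_i|\le\sqrt{k/N}.
\end{equation}
Moreover, $\Lambda_t\ge t\,\big[\frac12\log(N/k)+h(f)-\log(2e)\big]$.
\end{theorem}

\begin{IEEEproof}
We use the standard fact that public discussion preserves independence; see, e.g., \cite{AC}. The agents' private data, consisting of initial states and private randomness, are independent at the start. Given the earlier messages, each new message is a function of one agent's data, so conditioning on it changes only that agent's factor of the product law. By induction, the $x_i$ are conditionally independent given $Y$.

Let $\mu_i=\E[x_i|Y]$ and $v_i=\mathrm{Var}(x_i|Y)$. Let $\mathbf D$ be diagonal with entries $v_i^{-1/2}$, or $0$ where $v_i=0$, and put $\eta=\mathbf D(\x-\mu)$. Given $Y$, the vector $\eta$ is centered with covariance at most $\mathbf I$. Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf D\mathbf Z$. It is a function of $Y$ and has trace at most $k$. By Lemma \ref{lem_plane},
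\[
(\mathbf I-\mathbf P)\eta=(\mathbf I-\mathbf P)\mathbf D(\x^\circ-\mu)
\]
is a function of $\Theta$. Define $\hat x_i=\mu_i+\sqrt{v_i}\,((\mathbf I-\mathbf P)\eta)_i$. Then $x_i-\hat x_i=\sqrt{v_i}\,(\mathbf P\eta)_i$ almost surely, and
\[
\sum_i\E|x_i-\hat x_i|\le\E\sum_i\sqrt{v_iP_{ii}}\le\sqrt{Nk}
\]
by the Cauchy--Schwarz inequality and $\E v_i\le1$. This proves \eqref{blind_err}.

The Laplace maximum entropy bound gives $I(x_i;\Theta)\ge h(f)-\log(2e\,\E|x_i-\hat x_i|)$. Since the $x_i$ are independent, $I(\x_S;\Theta)\ge\sum_{i\in S}I(x_i;\Theta)$. Average over $S$ and apply Jensen's inequality.
\end{IEEEproof}

\begin{remark}
In particular, independent perturbations drawn without reference to the gain in the discrete-time algorithm of \cite{XL} allow a mean absolute error per agent of at most $N^{-1/2}$, however large they are. Gain-blind designs need order $N$ gains to keep $\Lambda_1$ bounded, whereas Algorithm \ref{alg} needs two.
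\end{remark}

\section{Gaussian States and a Numerical Example}
In this section $f$ is the standard Gaussian density. The sampling rules can then be taken linear, with $r_i=1$. Bars denote averages over all agents, so that $c_i=b_i-\bar b$.

\subsection{Many Secret Gains}
Define $F(t,k)=\frac12\sum_{j=0}^{t-1}\log\frac k{k-j}$.

\begin{theorem}\label{thm_gauss}
For Gaussian states and $N\ge k\ge2t+10$,
\[
F(t,k)-F(t,N)\le\Lambda_t^*(k)\le F(t,k)+10t/k .
\]
The upper bound is achieved by Algorithm \ref{alg} with a linear sampling rule. In particular, $\Lambda_t^*(k)\sim t^2/(4k)$ when $t$, $k/t$ and $N/k$ all tend to infinity.
\end{theorem}

\begin{IEEEproof}
(Lower bound) By Lemma \ref{lem_plane}, $\Sigma=\mathrm{Cov}(\x|\Theta)$ has rank at most $k$. Also $\E\,\mathrm{tr}\,\Sigma\le N$. The sum of the principal minors $\det\Sigma_S$ of order $t$ is the $t$th elementary symmetric function of the eigenvalues. By Maclaurin's inequality, it is at most $\binom kt(\mathrm{tr}\,\Sigma/k)^t$. The maximum entropy bound gives $I(\x_S;\Theta)\ge-\frac12\E\log\det\Sigma_S$. Averaging over $S$ and using Jensen's inequality, we obtain
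\[
\Lambda_t\ge\frac12\log\frac{\binom Nt k^t}{\binom kt N^t}=F(t,k)-F(t,N).
\]

(Upper bound) Let $\eps$ be uniform on the unit sphere of $\R^k$, and let
\[
b_i=x_i\eps+(\mathbf I-\eps\eps^\top)w_i
\]
with independent $w_i\sim\mathrm N(0,\mathbf I_k)$. The $b_i$ are i.i.d.\ $\mathrm N(0,\mathbf I_k)$ and independent of $\eps$. Also $x_i=\ip{b_i}\eps$, so $x_i'=\ip{\bar b}\eps$ for all $i$. By Theorem \ref{thm_exact}, it suffices to bound $I(\x_S;V)$ for $V=((b_i)_i,\alpha)$, where $\alpha=\ip{\bar b}\eps/|\bar b|$.

Let the columns of $\mathbf O$ be an orthonormal basis of $\bar b^\perp$, chosen as a function of $\bar b$. Then
\[
\eps=\alpha\bar b/|\bar b|+\sqrt{1-\alpha^2}\,\mathbf O\eta,
\]
where $\eta$ is uniform on the unit sphere of $\R^{k-1}$ and independent of $V$. Up to a function of $V$, the vector $\x_S$ equals $\sqrt{1-\alpha^2}\,\mathbf G\eta$, where $\mathbf G$ has the rows $(b_i-\bar b)^\top\mathbf O$, $i\in S$. By rotational invariance,
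\begin{equation}\label{three}
\begin{aligned}
h(\x_S|V)={}&\tfrac t2\E\log(1-\alpha^2)+\tfrac12\E\log\det\mathbf G\mathbf G^\top\\
&+h(\eta_1,\dots,\eta_t).
\end{aligned}
\end{equation}

We bound the three terms in turn. From $\E[1/\chi_n^2]=1/(n-2)$ we get $\E(1-\alpha^2)^{-1}=\frac{k-2}{k-3}$. By Jensen's inequality, the first term is at least $\frac t2\log\frac{k-3}{k-2}$.

The vectors $b_i-\bar b$ are independent of $\bar b$, so the $k-1$ columns of $\mathbf G$ are i.i.d.\ $\mathrm N(0,\mathbf I_t-\mathbf 1\mathbf 1^\top/N)$. Hence $\det\mathbf G\mathbf G^\top$ is distributed as $(1-t/N)\prod_{j<t}\chi^2_{k-1-j}$ with independent factors. The second term is thus at least $\frac12\log(1-t/N)+\frac12\sum_{j<t}\log(k-3-j)$.

For the third term, write $\eta=w/|w|$ with $w\sim\mathrm N(0,\mathbf I_{k-1})$. Since $\eta$ is independent of $|w|$,
\[
\begin{aligned}
h(\eta_1,\dots,\eta_t)={}&\tfrac t2\log(2\pi e)-t\,\E\log|w|\\
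&-\big[h(\chi^2_{k-1})-h(\chi^2_{k-1-t})\big],
\end{aligned}
\]
where the bracket is the mutual information between $|w|^2$ and the first $t$ coordinates of $w$. Stam's inequality \cite{Stam} states that a density with Fisher information $\mathcal I$ has entropy at least $\frac12\log(2\pi e/\mathcal I)$. For $n>4$, the $\chi_n^2$ density has $\mathcal I=1/(2(n-4))$ and variance $2n$. So the bracket is at most $\frac12\log\frac{k-1}{k-t-5}$. Also $\E\log|w|\le\frac12\log(k-1)$.

Substituting these bounds into \eqref{three} gives
\[
\begin{aligned}
I(\x_S;V)\le{}&\frac12\sum_{j<t}\log\frac{k-1}{k-3-j}+\frac t2\log\frac{k-2}{k-3}\\
&+\frac12\log\frac N{N-t}+\frac12\log\frac{k-1}{k-t-5}.
\end{aligned}
\]
Since $k-t-5\ge k/2$ and $\log(1+s)\le s$, the four terms are at most $F(t,k)+3t/k$, $t/k$, $t/k$ and $5t/k$, respectively. The last assertion follows from $F(t,k)=\frac{t(t-1)}{4k}(1+O(t/k))$.
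\end{IEEEproof}

\begin{remark}
In the range of Theorem \ref{thm_gauss}, if $t\ge2$ and $N\ge2k$, then $F(t,k)-F(t,N)\ge t(t-1)/(8k)$ and $F(t,k)\le t(t-1)/(2k)$. So $\Lambda_t^*(k)$ is of order $t^2/k$ there. Bounded leakage takes $t+1$ gains, but small leakage takes a large multiple of $t^2$.
\end{remark}

\subsection{An Example with Two Gains}
Let $\eps=(\cos\theta,\sin\theta)$ with $\theta$ uniform on $[0,2\pi)$, and let $\eps^\perp=(-\sin\theta,\cos\theta)$. Agent $i$ draws independent standard Gaussians $w_i,w_i'$ and sets
\[
b_i=\frac{x_i+w_i}2\,\eps+\frac{w_i'}{\sqrt2}\,\eps^\perp .
\]
Put $a_i=(x_i-w_i)/2$. The variables $a_i\sim\mathrm N(0,\frac12)$, $b_i\sim\mathrm N(0,\frac12\mathbf I_2)$ and $\theta$ are independent, and $x_i'=a_i-\bar a+\bar x$ with $\bar x=\bar a+\ip{\bar b}\eps$. Let $V=(b_i,x_i')_i$. The deviations $a_i-\bar a$ are independent of $(\bar a,(b_i)_i,\theta)$, so
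\[
I(\theta;V)=I(\theta;\bar x\,|\,(b_i)_i)\le h(\bar x)-h(\bar a)=\tfrac12\log2 .
\]
Given $V$, the map $\theta\mapsto x_i=x_i'+\ip{c_i}\eps$ is at most two-to-one. Its derivative $\ip{c_i}{\eps^\perp}$ has unconditional law $\mathrm N(0,\frac{N-1}{2N})$. A standard Gaussian $w$ has $\E\log|w|=-(\gamma+\log2)/2$, where $\gamma$ is Euler's constant. Arguing as in Step 2 of the proof of Theorem \ref{thm_upper}, we obtain
\begin{equation}\label{explicit}
\Lambda_1\le\frac12\log\frac{16e^{1+\gamma}N}{\pi(N-1)},
\end{equation}
which is below $1.61$ for all $N\ge100$. Table \ref{tab} evaluates \eqref{explicit} and the lower bounds of Theorems \ref{thm_lower} and \ref{thm_blind}.

\begin{table}[htb]
\centering
\caption{Proved bounds on $\Lambda_1$, in nats, for Gaussian states.}
\label{tab}
\begin{tabular}{lccc}
\hline
Design & $N=10^3$ & $N=10^6$ & $N=10^9$\\
\hline
One gain, gain-blind & $\ge3.17$ & $\ge6.63$ & $\ge10.08$\\
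One gain, arbitrary & $\ge0.86$ & $\ge2.58$ & $\ge4.31$\\
Two gains, Algorithm \ref{alg} & $\le1.61$ & $\le1.61$ & $\le1.61$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For strongly connected balanced graphs and initial states satisfying Assumption \ref{as_prior}, we have determined, up to an additive constant, the least leakage that edge-based scrambling with $k$ secret gains allows about a group of fixed size $t$. It stays bounded as the network grows exactly when $k\ge t+1$. The algorithm that achieves this requires the agents to know the law of the initial states, and it takes $O(k\Delta)$ scrambling rounds rather than one. We do not know whether the same number of gains suffices when that law is known only approximately.

\end{document}
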